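\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ud}{\boldsymbol{u}}
\newcommand{\vd}{\boldsymbol{v}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\nd}{\boldsymbol{n}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}

\title[Odd-degree discontinuous approximations on random meshes]{$L^2$ Convergence of Odd-Degree Discontinuous Approximations for Darcy Flow on Random Meshes}
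\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Discontinuous Galerkin methods of degree $m$ that are not adjoint consistent converge in $L^2$ with order $m$ in the worst case, although the order $m+1$ is often observed when $m$ is odd. We determine what happens on random unstructured meshes. The meshes are shape-regular and quasi-uniform, they are generated locally from independent variables on a lattice, and their law is invariant under point reflection. Random vertex perturbations of fixed relative size are an example. Let $m$ be odd and let the solution belong to $H^{m+2}$. For the nonsymmetric and incomplete interior penalty methods on a convex polytope, with standard or stably reconstructed spaces, we prove that the root-mean-square $L^2$ error is $O(h^{m+1})$ in three dimensions and $O(h^{m+1}|\log h|^{1/2})$ in two. The logarithm cannot be removed: on an explicit random mesh the nonsymmetric method attains this rate for every odd degree and every penalty. For a recent stabilized mixed scheme for Darcy flow, on a box with unit permeability, we prove the order $m+1-\varepsilon$ for both velocity and pressure, for every $\varepsilon>0$.

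\noindent\textbf{keywords}: Darcy flow; Discontinuous Galerkin method; Reconstructed discontinuous approximation; Random meshes; Stochastic homogenization.
\end{abstract}

\maketitle

\section{Introduction}

Steady flow through a porous medium $\Omega\subset\R^d$, $d=2,3$, is described by the Darcy system
\begin{equation}\label{eq:darcy}
\ud+\kappa\nabla p=0,\quad \nabla\cdot\ud=f\quad\text{in }\Omega,\qquad \ud\cdot\nd=g_N\quad\text{on }\Gamma=\partial\Omega,\qquad\int_\Omega p=0 .
\end{equation}
Here $\ud$ is the velocity and $p$ the pressure, and the scalar permeability $\kappa$ is Lipschitz continuous and bounded away from zero. We study the $L^2$ accuracy of discontinuous Galerkin (DG) methods for \eqref{eq:darcy} that are consistent but not adjoint consistent.

The best known methods of this kind are the nonsymmetric and the incomplete interior penalty methods, NIPG and IIPG \cite{RWG,DSW}. For polynomials of degree $m$ the duality argument leaves a term of size $h^m$, so the general theory gives no more in $L^2$ than in the energy norm, unless the penalty is increased by negative powers of $h$ \cite{ABCM}. Since the work of Oden, Babu\v{s}ka and Baumann \cite{OBB}, however, computations have shown the order $m$ for even $m$ and the order $m+1$ for odd $m$. Larson and Niklasson \cite{LN} explained this on uniform meshes in one dimension. Dolej\v{s}\'{\i} and Havle \cite{DH} treated IIPG on nonuniform one-dimensional meshes with a penalty adapted to the mesh. In several dimensions, optimal estimates were obtained for $m=1$ on uniform rectangular meshes \cite{WWSW} and for a lowest-order variant of IIPG under a regularity condition on the mesh \cite{ABHM}. In the opposite direction, Guzm\'an and Rivi\`ere \cite{GR} constructed meshes on which the computed order drops to $m$ for $m=1$ and $m=3$. The case in which adjoint consistency fails only on the boundary is studied in \cite{CLZ}. To our knowledge, the order on a typical unstructured mesh has not been determined for any degree.

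The same phenomenon appears for the reconstructed discontinuous approximation (RDA), which has one unknown per element \cite{LMSY,LLY}. Cui, Gao, Li, Liu, Yang and Zhao \cite{Cui} combined RDA spaces with a stabilized mixed formulation of \eqref{eq:darcy}. They proved an $L^2$ error of order $m$, and they observed the order $m+1$ for odd $m$, in both velocity and pressure and in two and three dimensions. Their observation is the starting point of this paper.

We model an unstructured mesh by a random one. It is generated locally from independent variables, and its law is invariant under a lattice of translations and under the reflection $x\mapsto-x$ (Definition~\ref{def:pattern} and Assumption~\ref{as:mesh}). An individual mesh need have no symmetry, and its distortion does not tend to zero with $h$. For odd $m$ and solutions in $H^{m+2}$ we obtain three results. First, on a convex polytope NIPG and IIPG satisfy
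\begin{equation}\label{eq:intro}
\big(\E\|p-p_h\|_{L^2(\Omega)}^2\big)^{1/2}\le Ch^{m+1}\mu_h\|p\|_{H^{m+2}(\Omega)},\qquad
\mu_h=\begin{cases}|\log h|^{1/2},&d=2,\\ 1,&d=3,\end{cases}
\end{equation}
for standard DG spaces and for uniformly stable RDA spaces (Theorem~\ref{thm:ip}). Second, on a box with $\kappa=1$ the scheme of \cite{Cui} has $L^2$ errors $O(h^{m+1-\varepsilon})$ in every moment, and $O(h^{m+1})$ if the discretization is periodic and point symmetric (Theorem~\ref{thm:mixed}). Third, \eqref{eq:intro} is sharp in the plane. On an explicit random mesh the error of NIPG is comparable to $h^{m+1}|\log h|^{1/2}$ for every odd $m$ and every penalty (Theorem~\ref{thm:sharp}). So the expected optimal order holds in three dimensions, but can fail in two by a factor that a convergence table would hardly reveal.

The proofs regard the mesh as a random medium. The term of order $h^m$ is a local flux. Its expectation vanishes for odd $m$, and its fluctuations average out at the rate of the central limit theorem. Flux correctors, variance estimates by resampling, and the absorption argument in Lemma~\ref{lem:moments} come from quantitative stochastic homogenization \cite{GO,GNO,JO}, where the factor $|\log h|^{1/2}$ is familiar. Our boundary layer estimates are discrete counterparts of those in \cite{Shen}. The sharp results rest on Lemma~\ref{lem:jump}, which shows on arbitrary quasi-uniform meshes that the jumps of a discrete harmonic function are small, without any use of adjoint consistency.

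Section~2 introduces the spaces and the random meshes, and Section~3 the two schemes. Section~4 reduces the error to cell problems. The interior penalty methods and the mixed method are analyzed in Sections~5 and~6. Section~7 contains the lower bound and Section~8 some closing remarks.

\section{Preliminaries}

Let $\Omega$ be a bounded convex polytope and $0<h\le1/2$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, of the solution and of the realization of the mesh. The $L^2(D)$ norm is $\|\cdot\|_D$, and $D$ is omitted when it is the whole domain. The set $D^+$ is a $Ch$-neighborhood of $D$ in the domain. Its constant may grow from one formula to the next.

The polytopal mesh $\mathcal T_h$ has a conforming shape-regular simplicial submesh, and all elements and simplices have diameter comparable to $h$. An element $K$ has barycenter $x_K$ and a face $e$ has diameter $h_e$. On interior faces $\avg v=\frac12(v^++v^-)$ and $\jump v=v^+\nd^++v^-\nd^-$, componentwise for vector fields. On boundary faces we set $\jump{\vd}=\vd\cdot\nd$ for a velocity. For a pressure, boundary faces are omitted under the flux condition in \eqref{eq:darcy}, and $\jump v=v\nd$ under a Dirichlet condition. With elementwise derivatives, put
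\[
\|v\|_{h,K}^2=\|\nabla v\|_K^2+h^2\|\nabla^2v\|_K^2+h^{-1}\|\jump v\|_{\partial K}^2,\qquad
\|v\|_{h,D}^2=\sum_{x_K\in D}\|v\|_{h,K}^2,
\]
and let $\|v\|_h$ be the sum over all elements.

\begin{assumption}\label{as:space}
The space $V_h$ consists of piecewise polynomials of degree at most $m'$, where $m'\ge m\ge1$ are fixed. There is a linear projection $\Pi$ of $L^2$ onto $V_h$ such that $\Pi v$ depends only on the elementwise moments of $v$ up to degree $m'$, $\|\Pi v\|_K\lesssim\|v\|_{K^+}$, and $\Pi v=v$ on $K$ whenever $v$ is a polynomial of degree at most $m$ on $K^+$.
\end{assumption}

For the standard DG space, $\Pi$ is the $L^2$ projection. For the RDA space of \cite{Cui,LLY}, $\Pi v$ is the reconstruction of the barycentric values of the elementwise $L^2$ projection of $v$. Assumption~\ref{as:space} then holds if the patch sizes and the reconstruction constants are uniformly bounded, as is also assumed in \cite{Cui}.

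Every $v\in V_h$ has a Lipschitz continuous companion $\tilde v$ with
\begin{equation}\label{eq:smoother}
\Pi\tilde v=v,\qquad h^{d/2}\|\nabla\tilde v\|_{L^\infty(K)}+h^{-1}\|v-\tilde v\|_K\lesssim\|v\|_{h,K^+}.
\end{equation}
It is obtained by nodal averaging, followed by bubble corrections that restore the element moments; compare \cite{VZ}. This gives the usual Poincar\'e inequalities for $\|\cdot\|_h$ on balls, on annuli and on the whole domain. The Bramble--Hilbert lemma and inverse estimates give, for $1\le k\le m$,
\begin{equation}\label{eq:approx}
h^{-1}\|v-\Pi v\|_K+\|v-\Pi v\|_{h,K}\lesssim h^k\|\nabla^{k+1}v\|_{K^+},\qquad \|\Pi v\|_{h,K}\lesssim h^{-1}\|v\|_{K^+}.
\end{equation}
For smooth $\varphi$ and $v\in V_h$ we have the superapproximation estimate (compare \cite{NS})
\begin{equation}\label{eq:super}
\|\varphi v-\Pi(\varphi v)\|_{h,K}\lesssim h\|\nabla\varphi\|_\infty\|v\|_{h,K^+}+h\|\nabla^2\varphi\|_\infty\|v\|_{K^+}.
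\end{equation}
Indeed, if $c$ is a local mean of $v$, then $(I-\Pi)(\varphi v)=c(I-\Pi)\varphi+(I-\Pi)\big((\varphi-\varphi(x_K))(v-c)\big)$.

By a \emph{discretization} we mean a triple $(\mathcal T_h,V_h,\Pi)$. All random objects are assumed measurable.

\begin{definition}\label{def:pattern}
Let $\Lambda\subset\R^d$ be a lattice and let $\omega=(\omega_k)_{k\in\Lambda}$ be independent and identically distributed. A \emph{pattern} assigns to each $\omega$ a discretization of $\R^d$ with $h=1$ that satisfies the conditions above uniformly in $\omega$, in such a way that
\begin{enumerate}
\item shifting $\omega$ by $k\in\Lambda$ translates the discretization by $k$;
\item the element $K$ containing a point $x$ and the map $v\mapsto\Pi v|_K$ are determined by the $\omega_k$ with $|k-x|\le C$.
\end{enumerate}
Taking $\omega$ to be $L\Lambda$-periodic, with independent entries in one period, gives a random discretization of the torus $\T_L=\R^d/L\Lambda$. The pattern is \emph{symmetric} if for all large integers $L$ the law of this discretization is invariant under $x\mapsto-x$.
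\end{definition}

\begin{example}
Move the vertices of the uniform Kuhn triangulation by independent copies of a random vector $\xi$. Assume that $\xi$ and $-\xi$ have the same law and that $|\xi|$ is bounded by a constant small enough to preserve shape regularity. This is a symmetric pattern. So is a square grid in which each square is cut along a randomly chosen diagonal. For RDA spaces, the rule that selects the patches must respect translations and point reflections in law. Whole layers of neighbors qualify, and so do nearest barycenters with ties broken at random. A pattern that does not depend on $\omega$ is called \emph{periodic}.
\end{example}

\begin{assumption}\label{as:mesh}
The domain is divided into fixed polytopes $\Omega_1,\dots,\Omega_I$. Let $\Sigma=\bigcup_i\partial\Omega_i$ and let $Z$ be a $Ch$-neighborhood of $\Sigma$. On $\Omega_i\setminus Z$ the discretization coincides with a deterministic translate of a symmetric pattern scaled by $h$. The pattern may depend on $i$. Inside $Z$ the discretization is arbitrary, subject to the mesh conditions and Assumption~\ref{as:space}.
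\end{assumption}

We choose $L\simeq1/h$ so large that a neighborhood of $\Omega_i/h$ embeds in $\T_L$. We then regard the discretization of $\Omega_i\setminus Z$ as a part of the scaled discretization of $\T_L$, and suppress the translation. By the trace theorem,
\begin{equation}\label{eq:strip}
\|v\|_{\{\dist(\cdot,\Sigma)<R\}}\lesssim R^{1/2}\|v\|_{H^{3/4}(\Omega)}.
\end{equation}

\section{Numerical Schemes}

The interior penalty methods approximate $-\nabla\cdot(\kappa\nabla p)=f$, with a flux or a Dirichlet condition, by means of
\[
A(w,v)=\sum_K\int_K\kappa\nabla w\cdot\nabla v+\sum_e\int_e\kappa\Big(-\avg{\nabla w}\cdot\jump v+\theta\jump w\cdot\avg{\nabla v}+\frac{\beta}{h_e}\jump w\cdot\jump v\Big).
\]
Here $-1<\theta\le1$, with $\theta=1$ for NIPG and $\theta=0$ for IIPG. The penalty $\beta>0$ is fixed. It is arbitrary if $\theta=1$, and otherwise large enough that $A(v,v)\gtrsim\|v\|_h^2$ on $V_h$ for all the meshes considered, for the given $\kappa$ and for $\kappa=1$ \cite{ABCM}. We write $a$ for the form with $\kappa=1$. The solution $p_h\in V_h$ satisfies $A(p-p_h,v)=0$ for all $v\in V_h$, and it has mean zero in the case of the flux condition.

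For $g\in L^2$, of mean zero under the flux condition and on a torus, let $z$ solve $-\nabla\cdot(\kappa\nabla z)=g$ with homogeneous boundary conditions. Then $\|z\|_{H^2}\lesssim\|g\|$ by convexity \cite{Gris}. Integration by parts gives, for piecewise smooth $w$,
\begin{equation}\label{eq:dual}
A(z,w)=(g,w)=A(w,z)-(1+\theta)J_w(\kappa\nabla z),\qquad J_w(\sigma):=\sum_e\int_e\jump w\cdot\sigma .
\end{equation}
The functional $J_w$ measures the lack of adjoint consistency.

We next recall the mixed scheme of \cite{Cui} with $\kappa=1$ and equal degrees. Write $D\vd=(\dv\vd,\curl\vd)$, taken elementwise, and for fixed $\alpha,\beta>0$ set
\begin{gather*}
a^u(\ud,\vd)=\tfrac12(D\ud,D\vd)+\sum_e\frac{\alpha}{h_e}\int_e\jump\ud:\jump\vd,\qquad
a^p(p,q)=\tfrac12(\nabla p,\nabla q)+\sum_{e\not\subset\Gamma}\frac{\beta}{h_e}\int_e\jump p\cdot\jump q,\\
c(\vd,p)=\tfrac12(\vd,\nabla p)-\sum_{e\not\subset\Gamma}\int_e\avg\vd\cdot\jump p .
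\end{gather*}
After an integration by parts, the bilinear form of \cite{Cui} reads
\begin{equation}\label{eq:mixed}
\mathcal A(\ud,p;\vd,q)=a^u(\ud,\vd)+a^p(p,q)+\tfrac12(\ud,\vd)+c(\vd,p)-c(\ud,q).
\end{equation}
The solution $(\ud_h,p_h)\in V_h^d\times V_h$, with $p_h$ of mean zero, satisfies $\mathcal A(\ud-\ud_h,p-p_h;\vd,q)=0$ for all discrete $(\vd,q)$ \cite[Lemma~3.1]{Cui}. The proof of \cite[Lemma~3.2]{Cui} shows that $a^u(\vd,\vd)\gtrsim\|\vd\|_h^2$ for piecewise polynomials of bounded degree. It applies on a torus as well, where $\|\nabla\vd\|=\|D\vd\|$ for $\vd\in H^1$. In particular $\mathcal A$ is coercive.

We call $a$, $a^u$ and $a^p$ the \emph{principal forms}. Each is split into a sum of local forms $a_K$ by sharing every interior face equally between its two elements. They are coercive for $\|\cdot\|_h$, they satisfy
\[
|a_K(w,v)|\lesssim\|w\|_{h,K^+}\|v\|_{h,K^+},
\]
and they are invariant under translations and point reflections. Away from $\Gamma$, $a_K(w,v)$ vanishes if $w$ or $v$ is constant.

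\section{Cell Problems}

In this section $a$ denotes any principal form, and vector-valued functions are treated componentwise. The first two lemmas are deterministic. They are used on a torus, or for $a$ on $\Omega$ with the flux condition and around points at distance $\gtrsim1$ from $\Gamma$.

\begin{lemma}\label{lem:decay}
There is $\gamma\in(0,1)$ such that the following holds for $w\in V_h$ and concentric balls $B_R$.

\textup{(a)} If $a(w,v)=0$ for all $v\in V_h$ vanishing on $B_{R_0}$, and $h\le R_0\le R$, then $\|w\|^2_{h,B_R^c}\lesssim(R_0/R)^\gamma\|w\|_h^2$.

\textup{(b)} Let $h=1$ and $|a(w,v)|\lesssim\sum_K\|v\|_{h,K}$ for all $v\in V_h$. Put $e(R)=\|w\|_{h,B_R}^2$. If $C_1$ is fixed and large, $R\ge C_1$ and $B_{5R}$ is embedded, then
\[
e(C_1)\lesssim R^{-\gamma}\big(e(R)+R^d\big),\qquad e(R)\lesssim R^d+R^{-1}e(5R)^{1/2}\inf_c\|w-c\|_{B_{4R}}.
\]
\end{lemma}

\begin{proof}
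We use the hole-filling argument of Widman \cite{Wid}. Let $R\ge Ch$, and let $\varphi$ be a cutoff whose gradient is supported in $Y=B_{3R}\setminus B_{2R}$ and bounded by $C/R$. By \eqref{eq:approx}, $\|\Pi(\varphi w)-\varphi(x_K)w\|_{h,K^+}\lesssim R^{-1}\|w\|_{K^+}$, and the left side vanishes away from $Y^+$. Comparing both terms with $\sum_K\varphi(x_K)a_K(w,v)$, we get
\[
|a(\Pi(\varphi w),v)-a(w,\Pi(\varphi v))|\lesssim R^{-1}\big(\|w\|_{Y^+}\|v\|_{h,Y^+}+\|w\|_{h,Y^+}\|v\|_{Y^+}\big).
\]
For $v=\Pi(\varphi w)$, coercivity yields
\begin{equation}\label{eq:cacc}
\|v\|_h^2\lesssim|a(w,\Pi(\varphi v))|+R^{-1}\|w\|_{Y^+}\big(\|w\|_{h,Y^+}+R^{-1}\|w\|_{Y^+}\big).
\end{equation}
We may subtract a constant from $w$. With the mean over an annulus containing $Y^+$, the last term is at most $C\|w\|^2_{h,B_{4R}\setminus B_R}$.

For (a), let $\varphi$ vanish on $B_{2R}$ and equal $1$ outside $B_{3R}$. The first term in \eqref{eq:cacc} is zero, so $\|w\|^2_{h,B_{4R}^c}\le C(\|w\|^2_{h,B_R^c}-\|w\|^2_{h,B_{4R}^c})$. Iteration proves (a). For (b), use $1-\varphi$ instead. The first term is at most $CR^{d/2}(\|v\|_h+R^{-1}\|w\|_{Y^+})$. Hence $e(R)\le C(e(4R)-e(R))+CR^d$, and iteration gives the first estimate. Subtracting the mean over $B_{4R}$ instead gives the second.
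\end{proof}

\begin{lemma}\label{lem:change}
Let two discretizations, the second marked by primes, agree outside an interior set $Y$. Let $w\in V_h$ and $w'\in V_h'$ solve $a(w,v)+\sum_K\lambda_K(v)=0$ and $a'(w',v)+\sum_K\lambda_K'(v)=0$. Assume that the functionals $\lambda_K$, $\lambda_K'$ depend only on $v|_{K^+}$, vanish on constants, agree outside $Y^+$, and are bounded by $Ch^{d/2}\|v\|_{h,K^+}$. Put $M=|Y^+|^{1/2}+\|w\|_{h,Y^+}$ and $\delta=w'-\Pi'w$. Then $\Pi'w=w$ outside $Y^+$, and
\[
\|\Pi'w\|_{h,Y^+}+\|\delta\|_h\lesssim M,\qquad |a'(\delta,v)|\lesssim M\|v\|_{h,Y^+}\quad\forall\,v\in V_h'.
\]
\end{lemma}

\begin{proof}
The statements on $\Pi'w$ follow from locality, \eqref{eq:approx} and the local Poincar\'e inequality. For $v\in V_h'$,
\[
a'(\delta,v)=\Big[a(w,\Pi v)+\sum_K\lambda_K(\Pi v)\Big]-\Big[a'(\Pi'w,v)+\sum_K\lambda'_K(v)\Big].
\]
The contributions of the elements outside $Y^+$ cancel, and the others are bounded by $CM\|v\|_{h,Y^+}$. Taking $v=\delta$ bounds $\|\delta\|_h$.
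\end{proof}

Now fix a pattern, set $h=1$ and work on $\T_L$. A \emph{load} is a family of functionals $\lambda_K^0$ that vanish on constants, satisfy $|\lambda^0_K(v)|\lesssim\|v\|_{h,K^+}$, and are determined by the discretization near $K$ in a translation invariant way. Its \emph{corrector} is the function $\chi\in V_h$ of mean zero with
\begin{equation}\label{eq:cell}
\sum_K\lambda_K(v)=0\quad\forall\,v\in V_h,\qquad\lambda_K:=a_K(\chi,\cdot)+\lambda_K^0 .
\end{equation}
By coercivity, $\|\chi\|_h^2\lesssim L^d$. Let $B_K$ be the ball about $x_K$ of a fixed large radius. By the Riesz theorem there is a unique gradient field $F_K\in L^2(B_K)$ with
\[
\int_{B_K}F_K\cdot\nabla v=\lambda_K(\Pi v)\qquad\forall\,v\in H^1(B_K).
\]
We extend it by zero and call $F=\sum_KF_K$ the \emph{flux}. By \eqref{eq:cell}, $\dv F=0$. If $\bar F$ is the average of $F$ over $\T_L$, then
\begin{equation}\label{eq:flux}
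F=\bar F+\dv S,\qquad S_{jl}:=\Delta^{-1}(\partial_lF_j-\partial_jF_l),\qquad|\T_L|\,\bar F_j=\sum_K\lambda_K(x_j).
\end{equation}
The matrix $S$ is skew-symmetric. The fields $\chi$, $F$ and $S$ are stationary, that is, their joint law is invariant under $\Lambda$. We measure them by
\[
N(x)=1+\|\chi\|_{B(x,C)}+\|S\|_{B(x,C)}+L|\bar F-\E\bar F|,
\]
where $C$ is large enough for all the neighborhoods below. When several loads are in use, $N$ is the sum over them. For a periodic pattern all fields are $\Lambda$-periodic and $N\lesssim1$.

On $\Omega_i$ we use the rescaled objects $\chi^h=h\chi(\cdot/h)$, $F^h=F(\cdot/h)$, $N^h=N(\cdot/h)$, and $\lambda_K^h(v)=h^{d-1}\lambda_{K/h}(v(h\,\cdot))$. We put $N_K=\inf_{K^+}N^h$. By \eqref{eq:smoother}, $\lambda_K^h(v)=\int F_K^h\cdot\nabla\tilde v$. The mean of a function $\psi$ over $K$ is $\psi_K$.

\begin{lemma}\label{lem:flux}
Let $\psi\in H^1(\Omega)$ vanish outside $\Omega_i\setminus Z^+$. Then, for all $v\in V_h$,
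\[
\Big|\sum_K\psi_K\lambda^h_K(v)-\int_\Omega\psi\,\E\bar F\cdot\nabla\tilde v\Big|\lesssim h\sum_KN_K\|\psi\|_{H^1(K^+)}\|v\|_{h,K^+}.
\]
\end{lemma}

\begin{proof}
We have $\|F_K^h\|\lesssim h^{d/2}N_K$. By Poincar\'e's inequality and the $L^\infty$ bound in \eqref{eq:smoother}, the sum therefore differs from $\int\psi F^h\cdot\nabla\tilde v$ by at most the right side. Insert $F^h=\bar F+h\dv(S(\cdot/h))$. By skew-symmetry, the second part contributes $-h\int\big(S(\cdot/h)\nabla\psi\big)\cdot\nabla\tilde v$, which is bounded in the same way. Finally, $|\bar F-\E\bar F|\lesssim hN_K$.
\end{proof}

The loads that describe the discretization error are as follows. For $|\nu|=m+1$ let $\pi_\nu=x^\nu/\nu!$ and $\eta_\nu=\pi_\nu-\Pi\pi_\nu$. A translation changes $\pi_\nu$ by a polynomial of degree at most $m$, so $\eta_\nu$ is well defined on $\T_L$. Let $\chi_\nu$ and $F_\nu$ belong to the load $a_K(\eta_\nu,\cdot)$, and put $\zeta_\nu=\eta_\nu+\chi_\nu$. For $a^u$ the index $\nu$ also runs over the components.

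If the discretization is reflected, $\zeta_\nu(x)$ is replaced by $(-1)^{m+1}\zeta_\nu(-x)$. The test function $x_j$ in \eqref{eq:flux} is odd, so $\bar F_\nu$ is replaced by $(-1)^m\bar F_\nu$. Hence
\begin{equation}\label{eq:parity}
\E\bar F_\nu=0\qquad\text{if $m$ is odd and the pattern is symmetric.}
\end{equation}
This is the only place where the upper bounds use parity.

Fix a deterministic cutoff $\vartheta$ that vanishes on a sufficiently wide layer $Z^+$, equals $1$ outside a wider one, and satisfies $|\nabla\vartheta|\lesssim1/h$. For $U\in H^{m+2}(\Omega)$, scalar or vector valued, define
\begin{gather*}
\psi_\nu=\vartheta\,\partial^\nu U,\qquad U^*=\Pi U-h^m\sum_\nu\Pi(\psi_\nu\chi_\nu^h),\\
X^2=h^{2m+2}\int_\Omega(N^h)^2\Big(|\nabla^{m+2}U|^2+(1+h^{-1}1_{Z^+})|\nabla^{m+1}U|^2\Big).
\end{gather*}
By \eqref{eq:strip},
\begin{equation}\label{eq:X}
\E X^2\lesssim h^{2m+2}\sup_x\E N(x)^2\,\|U\|^2_{H^{m+2}},\qquad X\lesssim h^{m+1}\sup_xN(x)\,\|U\|_{H^{m+2}} .
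\end{equation}

\begin{lemma}\label{lem:res}
Let $m$ be odd and let Assumptions~\ref{as:space} and~\ref{as:mesh} hold. Then $e^*=U-U^*$ satisfies
\[
\|e^*\|+h\|e^*\|_h\lesssim X,\qquad|a(e^*,v)|\lesssim X\big(\|v\|_h+h^{-1/2}\|v\|_{h,Z^+}\big)\quad\forall\,v\in V_h .
\]
The same holds with $A$ in place of the interior penalty form $a$.
\end{lemma}

\begin{proof}
The first estimate follows from \eqref{eq:approx} and $\|\chi_\nu^h\|_{L^\infty(K^+)}\lesssim hN_K$. With $\zeta^h_\nu=h\zeta_\nu(\cdot/h)$, we have on $K^+$
\[
e^*-h^m\sum_\nu\psi_{\nu,K}\zeta_\nu^h=(I-\Pi)\Big(U-\sum_\nu\psi_{\nu,K}\pi_\nu\Big)-h^m\sum_\nu\Pi\big((\psi_\nu-\psi_{\nu,K})\chi_\nu^h\big).
\]
By \eqref{eq:approx} and Poincar\'e's inequality, the $\|\cdot\|_{h,K^+}$ seminorm of the right side is bounded by a constant times
\begin{equation}\label{eq:epsK}
\epsilon_K=N_K\Big(h^{m+1}\|\nabla^{m+2}U\|_{K^+}+h^m1_{\{K\subset Z^+\}}\|\nabla^{m+1}U\|_{K^+}\Big).
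\end{equation}
Thus $a(e^*,v)=h^m\sum_\nu\sum_K\psi_{\nu,K}\lambda^h_{\nu,K}(v)$ up to $C\sum_K\epsilon_K\|v\|_{h,K^+}$. Apply Lemma~\ref{lem:flux} on each $\Omega_i$. The main term vanishes by \eqref{eq:parity}, and the Cauchy--Schwarz inequality gives the claim.

For $A$, freezing $\kappa$ on each element costs $Ch\|e^*\|_h\|v\|_h$. The same argument then applies with $\kappa\psi_\nu$ in place of $\psi_\nu$ in Lemma~\ref{lem:flux}.
\end{proof}

Two things remain to be done for each scheme. We must bound $N$, and we must show that the discrete adjoint solution has little energy in the layer $Z^+$.

\section{Error Estimates for the Interior Penalty Methods}

Here the domain is $\Omega$ or a torus of size comparable to $1$. Let $j(w;D)^2=h^{-1}\sum_{x_K\in D}\|\jump w\|_{\partial K}^2$. The next two lemmas do not use Assumption~\ref{as:mesh}.

\begin{lemma}\label{lem:jump}
Let $B_{4R}$ be a ball in the domain, with $R\ge h$. If $w\in V_h$ satisfies $A(w,v)=0$ for all $v\in V_h$ supported in $B_{3R}$, then
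\[
j(w;B_R)\lesssim\frac hR\,\|w\|_{h,B_{4R}} .
\]
\end{lemma}

\begin{proof}
We may assume that $R\ge Ch$, that $\|w\|_{h,B_{4R}}=1$, and that $w$ has mean zero on $B_{3R}$. Then $\|w\|_{B_{3R}}\lesssim R$. Let $\varphi$ be a smooth cutoff at scale $R$, equal to $1$ on $B_{3R/2}$ and supported in $B_{2R}$. For $v\in V_h$ let $v_0$ be $v$ minus its mean over $B_{3R}$. Since $A(w,\Pi(\varphi v_0))=0$,
\[
A(\Pi(\varphi w),v)=A(\Pi(\varphi w)-\varphi w,v_0)+A(w,\varphi v_0-\Pi(\varphi v_0))+\big[A(\varphi w,v_0)-A(w,\varphi v_0)\big].
\]
By \eqref{eq:super}, the first two terms are bounded by $C(h/R)\|v\|_h$. In the bracket we integrate $(\kappa w\nabla\varphi,\nabla v_0)$ by parts on each element. The terms containing $\jump{v_0}$ cancel, and the bracket equals
\[
-\big(\nabla\cdot(\kappa w\nabla\varphi)+\kappa\nabla w\cdot\nabla\varphi,\,v_0\big)+(1-\theta)\sum_e\int_e\kappa\,\nabla\varphi\cdot\jump w\,\avg{v_0}.
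\]
By the discrete trace inequality, this is bounded by $CR^{-1}\|v\|$. It also vanishes for constant $v$. Hence it equals $(g,v)$ for some $g$ of mean zero with $\|g\|\lesssim1/R$.

Let $z$ be the solution in \eqref{eq:dual} for this $g$. Then $A(z,v)=(g,v)$ and $\|z-\Pi z\|_h\lesssim h/R$. So $|A(\Pi(\varphi w)-\Pi z,v)|\lesssim(h/R)\|v\|_h$, and coercivity gives $\|\Pi(\varphi w)-z\|_h\lesssim h/R$. Near $B_R$ we have $\Pi(\varphi w)=w$, and $z$ has no jumps.
\end{proof}

Suppose that $A(w,v)=0$ for all $v\in V_h$ vanishing on $Y^+$, and let $D_R=\{R\le\dist(\cdot,Y)<2R\}$ with $R\ge Ch$. Assume that $D_R$ is at distance $\gtrsim R$ from $\Gamma$. Cover $D_R$ by balls of radius $cR$ with bounded overlap. By Lemma~\ref{lem:jump} and the trace inequality, the faces in $D_R$ contribute to $J_w(\sigma)$ at most
\begin{equation}\label{eq:shell}
C\,\frac hR\,\|w\|_{h,\{\dist(\cdot,Y)\ge R/2\}}\big(\|\sigma\|_{D_R^+}+h\|\nabla\sigma\|_{D_R^+}\big).
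\end{equation}
The faces in $Y^+$ contribute at most $C\|w\|_{h,Y^+}(\|\sigma\|_{Y^+}+h\|\nabla\sigma\|_{Y^+})$. For $Y=\Sigma$, summation over dyadic $R$ and \eqref{eq:strip} give
\begin{equation}\label{eq:Jlayer}
|J_w(\sigma)|\lesssim h^{1/2}\|w\|_h\|\sigma\|_{H^1}.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $g$ be as in \eqref{eq:dual}, and let $z_h\in V_h$ solve $A(v,z_h)=(g,v)$ for all $v\in V_h$. Then
\[
\|z_h\|_h+h^{-1/2}\|z_h\|_{h,Z^+}\lesssim\|g\|.
\]
\end{lemma}

\begin{proof}
The first term is bounded by coercivity. Choose a functional $G$ with $|G(v)|\le\|v\|_{h,Z^+}$ and $G(z_h)=\|z_h\|_{h,Z^+}$, and let $w\in V_h$ solve $A(w,v)=G(v)$. Then $\|w\|_h\lesssim1$, and by \eqref{eq:dual},
\[
\|z_h\|_{h,Z^+}=(g,w)=A(w,z-\Pi z)+G(\Pi z)-(1+\theta)J_w(\kappa\nabla z).
\]
The three terms are bounded by $Ch^{1/2}\|z\|_{H^2}$, by \eqref{eq:approx}, \eqref{eq:strip} and \eqref{eq:Jlayer}, respectively.
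\end{proof}

\begin{lemma}\label{lem:var}
Let $m$ be odd and the pattern symmetric. For the interior penalty form and the loads $a_K(\eta_\nu,\cdot)$ we have $\sup_x\E N(x)^2\lesssim\mu_h^2$.
\end{lemma}

\begin{proof}
We work on the torus $h\T_L$ and write $\zeta=\zeta_\nu^h$ and $J=J_\zeta$. Then $\|\zeta\|_h\lesssim1$. The main step is the estimate
\begin{equation}\label{eq:Jvar}
\E\|J\|_{H^{-1}}^2\lesssim h^2\mu_h^2 ,
\end{equation}
where $H^{-1}$ is the dual of $H^1$. We use the inequality
\begin{equation}\label{eq:sob}
\|\sigma\|_{B_R}\lesssim R\mu_h\|\sigma\|_{H^1},\qquad R\ge h .
\end{equation}
For $d=3$ it follows from $H^1\subset L^6$. For $d=2$ it follows from $\|\sigma\|_{L^s}\lesssim\sqrt s\,\|\sigma\|_{H^1}$ with $s=2+|\log h|$.

Replace one variable $\omega_k$ by an independent copy, and mark the new objects by primes. Lemma~\ref{lem:change} applies with a ball $Y$ of radius $Ch$ about $hk$ and $M_k=h^{d/2}+\|\chi^h_\nu\|_{h,Y^+}$. It shows that $J'-J$ is the sum of $J'_\delta$ and a functional carried by the faces in $Y^+$. By \eqref{eq:sob}, the latter has $H^{-1}$ norm at most $Ch\mu_hM_k$. For $J_\delta'$ we combine \eqref{eq:shell}, Lemma~\ref{lem:decay}(a) and \eqref{eq:sob}, and sum over dyadic $R\ge h$:
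\[
|J'_\delta(\sigma)|\lesssim\sum_R\frac hR\Big(\frac hR\Big)^{\gamma/2}M_k\,R\mu_h\|\sigma\|_{H^1}\lesssim h\mu_hM_k\|\sigma\|_{H^1}.
\]
Moreover $\sum_kM_k^2\lesssim1$. The Efron--Stein inequality, applied to each coordinate in an orthonormal basis of $H^{-1}$, now gives $\E\|J-\E J\|^2_{H^{-1}}\lesssim h^2\mu_h^2$.

For a constant vector $\tau$ we have
\begin{equation}\label{eq:lin}
a_K(\zeta,\tau\cdot x)=\int_K\nabla\zeta\cdot\tau+\frac\theta2\int_{\partial K}\jump\zeta\cdot\tau .
\end{equation}
The sum of these terms over $K$ is $(1+\theta)J(\tau)$. By \eqref{eq:flux} and \eqref{eq:parity}, $\E J$ thus vanishes on constants. It is also $h\Lambda$-periodic, so it contains only frequencies $\gtrsim1/h$. Applying the bound $|J(\sigma)|\lesssim\|\sigma\|+h\|\nabla\sigma\|$ to the part of $\sigma$ with these frequencies gives $\|\E J\|_{H^{-1}}\lesssim h$. This proves \eqref{eq:Jvar}.

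By \eqref{eq:dual} and \eqref{eq:cell}, $(g,\zeta)=a(\zeta,z-\Pi z)-(1+\theta)J(\nabla z)$ for $g$ of mean zero. Since $\|h\eta_\nu(\cdot/h)\|\lesssim h$, we obtain
\[
\|\zeta\|+\|\chi_\nu^h\|\lesssim h+\|J\|_{H^{-1}}.
\]
Next let $\sigma\in H^1$. Replace $\sigma$ by $\sigma_K$ in $\int F_K^h\cdot\sigma$, use \eqref{eq:lin}, and integrate by parts. This gives
\[
\int F^h_\nu\cdot\sigma=-(\zeta,\dv\sigma)+(1+\theta)J(\sigma)+O(h\|\nabla\sigma\|).
\]
Hence $|\bar F_\nu|+h\|S_\nu(\cdot/h)\|\lesssim\|F_\nu^h\|_{H^{-1}}\lesssim h+\|J\|_{H^{-1}}$. By stationarity, these global mean-square bounds and \eqref{eq:Jvar} give the local bound for $N$.
\end{proof}

\begin{theorem}\label{thm:ip}
Let $\Omega$ be a convex polytope, let $\kappa$ be Lipschitz continuous and bounded away from zero, and let Assumptions~\ref{as:space} and~\ref{as:mesh} hold with $m$ odd. Let $\theta$ and $\beta$ be as in Section~3, with the flux or the Dirichlet condition. If $p\in H^{m+2}(\Omega)$, then
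\[
\big(\E\|p-p_h\|^2\big)^{1/2}\lesssim h^{m+1}\mu_h\|p\|_{H^{m+2}(\Omega)},
\]
where $\mu_h=|\log h|^{1/2}$ for $d=2$ and $\mu_h=1$ for $d=3$.
\end{theorem}

\begin{proof}
Take $U=p$ in Lemma~\ref{lem:res}. Let $g=p^*-p_h$, with its mean removed in the case of the flux condition. By Galerkin orthogonality and Lemmas~\ref{lem:res} and~\ref{lem:layer},
\[
\|g\|^2=A(p^*-p_h,z_h)=-A(e^*,z_h)\lesssim X\|g\| .
\]
Thus $\|p-p_h\|\lesssim X$ for every realization. The result follows from \eqref{eq:X} and Lemma~\ref{lem:var}.
\end{proof}

\section{Error Estimates for the Stabilized Mixed Method}

The forms $a^u$ and $a^p$ contain no consistency terms on the faces, so the proof of Lemma~\ref{lem:jump} does not apply to them. They act on smooth functions through effective coefficients that depend on the pattern. We therefore need a bound for general correctors. Put $N_*=\sup_xN(x)$, and let $\|\cdot\|_{L^s_\omega}$ be the norm of a random variable.

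\begin{lemma}\label{lem:moments}
For every principal form, pattern and load, and all $s<\infty$ and $\varepsilon>0$, we have $\|N_*\|_{L^s_\omega}\le C_{s,\varepsilon}L^\varepsilon$.
\end{lemma}

\begin{proof}
We follow the strategy of \cite{GNO,JO}, with $h=1$. Let $M(k)=1+\|\chi\|_{h,\{k\}^+}$. By stationarity, enlarging the neighborhood changes the moments of $M$ only by a constant factor. Let $\rho$ be a smooth radial mollifier with compact support. For deterministic $g\in L^2(\T_L)^d$, let $\Theta$ be one of the random variables
\[
\int g\cdot\nabla(\rho*\chi),\qquad\int g\cdot F .
\]

\emph{Step 1: sensitivity.} For a fixed discretization, $\Theta$ is an affine function of $\chi$. Its linear part $G$ satisfies $|G(v)|\lesssim\sum_K\|g\|_{K^+}\|v\|_{h,K^+}$. Let $y\in V_h$ solve $a(v,y)=G(v)$, and put $w_k=\|y\|^2_{h,\{k\}^+}+\|g\|^2_{\{k\}^+}$. Then $\sum_kw_k\lesssim\|g\|^2$.

Change $\omega_k$ arbitrarily. Lemma~\ref{lem:change} gives $M'(k)\lesssim M(k)$. With the roles exchanged, it gives $|a(\delta,v)|\lesssim M(k)\|v\|_{h,\{k\}^+}$ for $\delta=\chi-\Pi\chi'$. The difference $\Theta-\Theta'$ equals $G(\delta)=a(\delta,y)$ plus terms supported near $k$. Hence $|\Theta-\Theta'|\lesssim M(k)w_k^{1/2}$.

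The moment form of the Efron--Stein inequality \cite{BBLM} bounds $\|\Theta-\E\Theta\|^2_{L^{2s}_\omega}$, for $s\ge1$, by $C_s$ times the $L^s_\omega$ norm of the sum of the squared oscillations in the single variables. So
\begin{equation}\label{eq:ES}
\|\Theta-\E\Theta\|^2_{L^{2s}_\omega}\lesssim\Big\|\sum_kM(k)^2w_k\Big\|_{L^s_\omega}.
\end{equation}
Suppose that $\|g\|=1$ and that $g$ is supported in $B_{4R}=B(0,4R)$. Lemma~\ref{lem:decay}(a), for the transposed form, gives $\sum_k(1+|k|/R)^{\gamma/2}w_k\lesssim1$. Therefore
\[
\Big(\sum_kM(k)^2w_k\Big)^s\lesssim\sum_kM(k)^{2s}(1+|k|/R)^{-s\gamma/2}.
\]
For $s>2d/\gamma$, stationarity yields
\begin{equation}\label{eq:ESloc}
\|\Theta-\E\Theta\|^2_{L^{2s}_\omega}\lesssim R^{d/s}\|M(0)\|^2_{L^{2s}_\omega}.
\end{equation}

\emph{Step 2: moments of $M$.} Let $e(R)=\|\chi\|_{h,B_R}^2$. Both $\|\chi-\rho*\chi\|^2_{B_{4R}}$ and $\|\nabla(\rho*\chi)\|^2_{B_{4R}}$ are bounded by $Ce(5R)$. Expand $\rho*\chi$ in the Neumann eigenfunctions of $B_{4R}$, whose positive eigenvalues are $\Lambda_i/R^2$ with $\Lambda_i\to\infty$. This gives
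\[
R^{-2}\inf_c\|\chi-c\|^2_{B_{4R}}\lesssim(\Lambda_{n+1}^{-1}+R^{-2})e(5R)+\sum_{i\le n}\Theta_i^2 ,
\]
where $\Theta_i=\int g_i\cdot\nabla(\rho*\chi)$ and the $g_i$ are the normalized gradients of the eigenfunctions. Given $t>0$, Lemma~\ref{lem:decay}(b) thus yields, for a suitable $n=n(t)$ and all large $R$,
\[
e(R)\le CR^d+t\,e(5R)+C_t\sum_{i\le n}\Theta_i^2 .
\]
By covering and stationarity, $\|e(5R)\|_{L^s_\omega}\le C\|e(R)\|_{L^s_\omega}$. We fix $t$ small and absorb this term. Since $\E e(5R)\lesssim R^d$, we have $|\E\Theta_i|^2\lesssim R^d$. Now \eqref{eq:ESloc} and the first estimate of Lemma~\ref{lem:decay}(b) give
\[
\|M(0)\|^2_{L^{2s}_\omega}\lesssim R^{-\gamma}\big(R^d+R^{d/s}\|M(0)\|^2_{L^{2s}_\omega}\big).
\]
The left side is finite because $M\lesssim L^{d/2}$, and $d/s<\gamma$. Fixing $R$ large, we obtain $\|M(0)\|_{L^{2s}_\omega}\le C_s$. If $L$ is too small for this $R$, the same bound follows from $M\lesssim L^{d/2}$. As $s$ is arbitrarily large and there are $L^d$ sites, every moment of $\max_kM(k)$ is $O(L^\varepsilon)$.

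\emph{Step 3: the bound for $N$.} By \eqref{eq:ES}, $\|\Theta-\E\Theta\|_{L^s_\omega}\lesssim L^\varepsilon\|g\|$ for every $g$. The components of $\bar F$ are of this form with $\|g\|\lesssim L^{-d/2}\le L^{-1}$. By Fourier series, $(\rho*\rho*\chi)(x)$ and $(\rho*S)(x)$ are of this form with
\[
\|g\|^2\lesssim L^{-d}\sum_{\xi\ne0}|\hat\rho(\xi)|^2|\xi|^{-2}\lesssim\log L .
\]
Their expectations are bounded, because $\E\chi$ and $\E S$ are $\Lambda$-periodic, of mean zero and of bounded energy per cell.

Locally, $\chi-\rho*\rho*\chi$ is bounded in $L^2$ by $CM$. The same is true of $S-\rho*S$: since $\rho$ is radial, Newton's theorem shows that it is the convolution of $F$ with an integrable kernel of compact support. Thus every moment of $N(x)$ is $O(L^\varepsilon)$. Taking the maximum over $O(L^d)$ balls, with a large exponent, proves the lemma.
\end{proof}

For the rest of this section $\Omega$ is a box and $I=1$. We drop the second derivatives from $\|\cdot\|_h$, since the mixed form does not involve them. Let $H^1_n$ be the space of $H^1$ fields with $\vd\cdot\nd=0$ on $\Gamma$. By Fourier series, $(\nabla\wb,\nabla\vd)=(D\wb,D\vd)$ on $H_n^1$. We also use the fact that on a convex polytope a field with divergence and curl in $L^2$ and zero normal or tangential trace belongs to $H^1$ \cite[Chapter~I, \S3]{GiR}.

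\begin{lemma}\label{lem:reg}
Let $B$, $B_1$ be constant symmetric matrices with eigenvalues comparable to $1$, and let $B_2$ be a bounded constant matrix.

\textup{(a)} If $\wb\in H^1_n$ solves $(BD\wb,D\vd)=(\boldsymbol G,\vd)$ for all $\vd\in H^1_n$, then $\|D\wb\|_{H^1}+\|\wb\|_{H^{7/4}}\lesssim\|\boldsymbol G\|$. Moreover, $|(BD\wb,D\vd)-(\boldsymbol G,\vd)|\lesssim\|\boldsymbol G\|\,\|\vd\cdot\nd\|_\Gamma$ for all $\vd\in H^1$.

\textup{(b)} If $r\in H^1$ has mean zero and $(B_1\nabla r+B_2\boldsymbol y,\nabla q)=(g,q)$ for all $q\in H^1$, then $\|r\|_{H^2}\lesssim\|g\|+\|\boldsymbol y\|_{H^1}$.
\end{lemma}

\begin{proof}
(a) Split $BD\wb=(s,t)$ into the parts paired with the divergence and the curl. Testing with $\nabla\phi$, where $\phi\in H^2$ and $\partial_n\phi=0$, shows that $s$ is a constant plus the $H^1$ solution of $(\nabla s,\nabla\phi)=-(\boldsymbol G,\nabla\phi)$. Then $(t,\curl\vd)=(\boldsymbol G+\nabla s,\vd)$ on $H_n^1$. By reflection and mollification, $H^1_n$ is dense in $H(\curl)$. So $t\in H^1_0$ if $d=2$, and $t\in H_0(\curl)$ if $d=3$.

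In the latter case $\curl\wb=B't+bs$, where $B'$ and $b$ are blocks of $B^{-1}$ and $B'$ is positive definite. Hence $\dv(B't)=-b\cdot\nabla s\in L^2$. A linear change of variables reduces $B'$ to the identity and preserves convexity, so $t\in H^1$. This bounds $D\wb$ in $H^1$. It also gives $(BD\wb,D\vd)-(\boldsymbol G,\vd)=\int_\Gamma s\,\vd\cdot\nd$.

The component $w_i$ vanishes on the two faces normal to $\boldsymbol e_i$. For $v$ with the same property, $(\nabla w_i,\nabla v)=(D\wb,D(v\boldsymbol e_i))=(\boldsymbol f,\nabla v)$ with $\boldsymbol f\in H^1$. So $\Delta w_i\in L^2$, and $w_i$ has Neumann data in $H^{1/2}$ on each remaining face. The part of $w_i$ with zero Neumann data is in $H^2$ by reflection.

Consider data on one face $\{x_j=l\}$, where $0<x_j<l$ in $\Omega$. Expand them in the sine--cosine basis $\phi_k$ of that face, with frequencies $|k|\gtrsim1$ and coefficients $f_k$. The $H^{1/4}$ norm does not see boundary conditions, so it controls $\sum|k|^{1/2}f_k^2$. The harmonic function $\sum f_k\phi_k\cosh(|k|x_j)/(|k|\sinh(|k|l))$ therefore belongs to $H^{7/4}$.

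(b) The field $t=B_1\nabla r+B_2\boldsymbol y$ has divergence $-g$ and zero normal trace, and $\curl(B_1^{-1}t)\in L^2$. A linear change of variables gives $t\in H^1$.
\end{proof}

We use three more families of loads:
\[
a^u_K(l_\tau,\cdot),\qquad a_K^p(x_j,\cdot),\qquad c_K(\boldsymbol e_j,\cdot).
\]
Here $l_\tau$ is a linear field with $Dl_\tau=\tau$, the vector $\tau$ runs through the standard basis, and $c=\sum_Kc_K$. The correctors of the last two families are taken for $a^p$. From now on $N_*$ includes these loads.

Put $W_\tau=l_\tau+\chi_\tau$, extended linearly in $\tau$. For a linear field $l'$ with $Dl'=\tau'$, \eqref{eq:cell} and \eqref{eq:flux} give
\[
\E\bar F_\tau:\nabla l'=|\T_L|^{-1}\,\E\sum_Ka_K^u(W_\tau,W_{\tau'})=:B\tau\cdot\tau' .
\]
The right side depends on $l'$ only through $\tau'$, because $a_K^u(l',\vd)=\frac12\int_K\tau'\cdot D\vd$. The matrix $B$ is deterministic, symmetric and bounded. It is also uniformly positive definite. Indeed, $\tau$ equals the average of $DW_\tau$ up to a sum of jump integrals, and both are controlled by the energy of $W_\tau$. In the same way, the expected mean fluxes of the second family form a symmetric, uniformly positive definite matrix $B_1$. Those of the third form a bounded matrix $B_2$.

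\begin{lemma}\label{lem:layermixed}
Let $\|\gb\|+\|g_0\|\le1$, with $g_0$ of mean zero. Let $(\wb_h,r_h)\in V_h^d\times V_h$ solve $\mathcal A(\vd,q;\wb_h,r_h)=(\gb,\vd)+(g_0,q)$ for all discrete $(\vd,q)$. Then
\[
\|\wb_h\|_h+\|r_h\|_h\lesssim1,\qquad\|\wb_h\|_{h,Z^+}+\|r_h\|_{h,Z^+}\lesssim N_*h^{1/2}.
\]
\end{lemma}

\begin{proof}
The first bound is coercivity. Since $|c(\vd,r_h)|\lesssim\|\vd\|\,\|r_h\|_h$ on $V_h^d$, the velocity equation has the form $a^u(\wb_h,\vd)=(\boldsymbol G,\vd)$ with $\|\boldsymbol G\|\lesssim1$. Let $\wb$ be the solution in Lemma~\ref{lem:reg}(a), and set
\[
\psi=\vartheta D\wb,\qquad\wb^*=\Pi\wb+\sum_\tau\Pi(\psi_\tau\chi_\tau^h).
\]
By \eqref{eq:strip}, $\|D\wb-\psi\|+h\|\nabla\psi\|\lesssim h^{1/2}$. By the fractional Bramble--Hilbert lemma, $\|\wb-\Pi\wb\|_h\lesssim h^{3/4}$. On each element,
\[
a^u_K(\wb^*,\vd)-\sum_\tau\psi_{\tau,K}\lambda^h_{\tau,K}(\vd)=a_K^u\Big(\Pi\wb-\wb+\sum_\tau\Pi\big((\psi_\tau-\psi_{\tau,K})\chi^h_\tau\big),\vd\Big)+\frac12\int_K(D\wb-\psi_K)\cdot D\vd .
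\]
The sum of the right sides is $O(N_*h^{1/2}\|\vd\|_h)$. Up to errors of this size, Lemmas~\ref{lem:flux} and~\ref{lem:reg}(a) give
\[
a^u(\wb^*,\vd)\approx(B\psi,D\tilde\vd)\approx(BD\wb,D\tilde\vd)\approx(\boldsymbol G,\tilde\vd)\approx(\boldsymbol G,\vd).
\]
Here we used $\|\tilde\vd\cdot\nd\|_\Gamma\lesssim h^{1/2}\|\vd\|_h$. Hence $\|\wb_h-\wb^*\|_h\lesssim N_*h^{1/2}$. Applying \eqref{eq:strip} to $\nabla\wb$ and $D\wb$ gives $\|\wb^*\|_{h,Z^+}\lesssim N_*h^{1/2}$, which proves the bound for $\wb_h$.

The pressure equation is $a^p(r_h,q)+c(\wb_h,q)=(g_0,q)$. Put $\boldsymbol y=\tilde\wb_h$. Then $\|\boldsymbol y\|_{H^1}\lesssim1$ and $c(\wb_h,q)=\sum_Kc_K(\boldsymbol y_K,q)+O(h\|q\|_h)$. Let $r$ be the solution in Lemma~\ref{lem:reg}(b) with $g=g_0$. With the correctors $\chi_j$ and $\hat\chi_j$ of the second and third families, set
\[
r^*=\Pi r+\sum_j\Pi\big(\vartheta\,\partial_jr\,\chi_j^h+\vartheta\,y_j\hat\chi_j^h\big).
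\]
The same elementwise computation and Lemma~\ref{lem:flux} give, up to $O(N_*h^{1/2}\|q\|_h)$,
\[
a^p(r^*,q)+c(\wb_h,q)\approx(B_1\nabla r+B_2\boldsymbol y,\nabla\tilde q)=(g_0,\tilde q)\approx(g_0,q).
\]
So $\|r_h-r^*\|_h\lesssim N_*h^{1/2}$. Finally, $\|r^*\|_{h,Z^+}\lesssim N_*h^{1/2}$ by \eqref{eq:strip}.
\end{proof}

\begin{theorem}\label{thm:mixed}
Let $\Omega$ be a box, $\kappa=1$ and $\alpha,\beta>0$. Let Assumptions~\ref{as:space} and~\ref{as:mesh} hold with $I=1$ and $m$ odd, and let $\ud$ and $p$ belong to $H^{m+2}(\Omega)$. Then for all $1\le s<\infty$ and $\varepsilon>0$ the mixed scheme \eqref{eq:mixed} satisfies
\[
\Big(\E\big(\|\ud-\ud_h\|+\|p-p_h\|\big)^s\Big)^{1/s}\le C_{s,\varepsilon}h^{m+1-\varepsilon}\big(\|\ud\|_{H^{m+2}}+\|p\|_{H^{m+2}}\big).
\]
If the symmetric pattern is periodic, the estimate holds for every realization with $\varepsilon=0$.
\end{theorem}

\begin{proof}
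Normalize the two norms on the right to have sum $1$. Define $\ud^*$ and $p^*$ as in Section~4, for the forms $a^u$ and $a^p$, and put $\boldsymbol e^*=\ud-\ud^*$ and $e^*=p-p^*$. We claim that
\begin{equation}\label{eq:resmixed}
|\mathcal A(\boldsymbol e^*,e^*;\vd,q)|\lesssim N_*h^{m+1}\Big(\|\vd\|_h+\|q\|_h+h^{-1/2}\big(\|\vd\|_{h,Z^+}+\|q\|_{h,Z^+}\big)\Big).
\end{equation}
Lemma~\ref{lem:res} and \eqref{eq:X} cover the two principal terms. They also cover $(\boldsymbol e^*,\vd)$ and $c(\boldsymbol e^*,q)$, since $|c(\boldsymbol e^*,q)|\lesssim(\|\boldsymbol e^*\|+h\|\boldsymbol e^*\|_h)\|q\|_h$. For the remaining term, integration by parts gives
\[
c(\vd,e^*)=-(e^*,\dv\vd)+\sum_e\int_e\avg{e^*}\jump{\vd\cdot\nd}-\tfrac12(\vd,\nabla e^*),
\]
where $\jump{\vd\cdot\nd}$ is the jump of the normal component and boundary faces are included. The first two terms are bounded by $C(\|e^*\|+h\|e^*\|_h)\|\vd\|_h$.

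In the third term we replace $\vd$ by $\tilde\vd_K$ on each element, at a cost of $Ch\|e^*\|_h\|\vd\|_h$. This leaves $\sum_Ka_K^p(e^*,\tilde\vd_K\cdot x)$. By \eqref{eq:epsK} and the first step in the proof of Lemma~\ref{lem:flux}, this sum equals $h^m\sum_\nu\int\psi_\nu F_\nu^h\cdot\tilde\vd$ up to
\[
CN_*h^{m+1}\big(\|\vd\|_h+\|\tilde\vd\|+h^{-1/2}\|\tilde\vd\|_{Z^+}\big)\lesssim N_*h^{m+1}\|\vd\|_h .
\]
The last inequality is \eqref{eq:strip}. Insert $F^h_\nu=\bar F_\nu+h\dv(S_\nu(\cdot/h))$ and integrate by parts. Since $|\bar F_\nu|\lesssim hN_*$ by \eqref{eq:parity}, the integrals obey the same bound. This proves \eqref{eq:resmixed}.

Now apply Lemma~\ref{lem:layermixed} with $(\gb,g_0)$ proportional to $(\ud^*-\ud_h,\,p^*-p_h-\text{mean})$. Galerkin orthogonality, \eqref{eq:resmixed} and the first estimate of Lemma~\ref{lem:res} give
\[
\|\ud-\ud_h\|+\|p-p_h\|\lesssim N_*^2h^{m+1}.
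\]
Lemma~\ref{lem:moments} completes the proof. For a periodic pattern, $N_*\lesssim1$.
\end{proof}

\section{A Lower Bound in Two Dimensions}

We now show that the logarithm in Theorem~\ref{thm:ip} belongs to the method and not to the proof.

\begin{example}\label{ex:strips}
Divide $\Omega=(0,1)^2$ into squares of side $h=1/n$. Cut each square by two vertical lines into rectangles whose widths, from left to right, are $(h/6,h/3,h/2)$ (type $+$) or $(h/2,h/3,h/6)$ (type $-$). The types are independent and equally likely. The faces are the common segments of adjacent rectangles, and $V_h$ is the standard DG space of degree $m$. This is a symmetric pattern. We apply NIPG with $\kappa=1$ and the flux condition to the solution $p=x_1^{m+1}/(m+1)!-\text{const}$.
\end{example}

\begin{lemma}\label{lem:tau}
Let $m$ be odd and $\beta>0$. Take $h=1$, let all squares be of the same type $\pm$, and let $\zeta^\pm$ be the function $\zeta_\nu$ with $\nu=(m+1,0)$. Then the sum of $\int_e\jump{\zeta^\pm}$ over one period equals $\pm\tau\boldsymbol e_1$ with $\tau\ne0$.
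\end{lemma}

\begin{proof}
The two cases are reflections of each other, so we take type $+$. The solution of the one-dimensional cell problem also solves the two-dimensional one, so $\zeta$ depends only on $x_1$. Let $j_i$ be the left limit minus the right limit of $\zeta$ at the $i$-th node. Testing with piecewise constants shows that $\avg{\zeta'}_i-\beta j_i$ is a constant $\Phi$. On an interval $I$ with endpoints $l$ and $r$, the remaining equations give
\[
\zeta'-\Phi=c_m|I|^mP_m-\tfrac12(j_lk_l+j_rk_r),\qquad c_m>0 .
\]
Here $P_m$ is the Legendre polynomial on $I$, with endpoint values $-1$ and $1$. The functions $k_l$, $k_r$ are the reproducing kernels of $\mathbb P_{m-1}(I)$ at the endpoints. They satisfy $k_l(l)=k_r(r)=m^2/|I|$ and $k_l(r)=k_r(l)=m/|I|$.

Averaging at the three nodes, and putting $t=4\beta/m$, we obtain
\[
\begin{pmatrix}t+9m&3&6\\3&t+5m&2\\6&2&t+8m\end{pmatrix}\begin{pmatrix}j_1\\j_2\\j_3\end{pmatrix}=c_m'\begin{pmatrix}1-2^m\\2^m-3^m\\3^m-1\end{pmatrix},\qquad c_m'>0.
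\]
The matrix is strictly diagonally dominant. The row sums $y_i$ of its adjugate satisfy
\[
y_3-y_1=(m+1)(t+5m+1),\qquad y_3-y_2=-3(m+1)(t+9m-7).
\]
So $\tau=j_1+j_2+j_3$ is a positive multiple of
\[
(2^m-1)(t+5m+1)-3(3^m-2^m)(t+9m-7).
\]
This is negative, because $3^m-2^m\ge2^m-1$ and $3(t+9m-7)>t+5m+1$.
\end{proof}

\begin{theorem}\label{thm:sharp}
In Example~\ref{ex:strips}, let $m$ be odd and $\beta>0$. There are $c,C>0$ such that, for all small $h$,
\[
ch^{m+1}|\log h|^{1/2}\le\big(\E\|p-p_h\|^2\big)^{1/2}\le Ch^{m+1}|\log h|^{1/2}.
\]
For the realization in which all squares are of type $+$, we have $\|p-p_h\|\ge ch^m$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:ip}. Write $e=p-p_h$, and let $\zeta^\pm$ now stand for $h^{m+1}\zeta^\pm(\cdot/h)$. By \eqref{eq:dual},
\begin{equation}\label{eq:rep}
(g,e)=a(e,z-\Pi z)-2J_e(\nabla z).
\end{equation}
If all squares are of type $+$, then $e-\zeta^+\in V_h$ is discrete harmonic away from $\Gamma$, and $\|e-\zeta^+\|_h\lesssim h^m$. Take $z=\cos\pi x_1$. By \eqref{eq:Jlayer} and Lemma~\ref{lem:tau}, $J_e(\nabla z)=\tau h^m\int_\Omega\partial_1z+O(h^{m+1/2})$. The first term in \eqref{eq:rep} is $O(h^{m+1})$. This proves the last assertion.

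For the lower bound in mean square, choose $\simeq(\ell h)^{-2}$ disjoint blocks $Q\subset[\frac14,\frac34]^2$, each made of $\ell\times\ell$ squares. The integer $\ell$ will be fixed below, and until then the constants do not depend on it. Let $\omega_Q$ denote the types in $Q$, and let $e^\pm$ be the error after all these types are set to $\pm$. The functions $\E[e\,|\,\omega_Q]-\E e$ are orthogonal for different blocks, and $\E e^\pm$ are two of the values of $\E[e\,|\,\omega_Q]$. Hence
\begin{equation}\label{eq:hoeff}
\E\|e\|^2\ge\sum_Q\E\big\|\E[e\,|\,\omega_Q]-\E e\big\|^2\ge2^{-\ell^2-1}\sum_Q\|\E e^+-\E e^-\|^2 .
\end{equation}

Put $M_Q=\|e\|_{h,Q^+}+\ell h^{m+1}$. Since $\sum_QM_Q^2\lesssim h^{2m}$, at least half of the blocks satisfy $\E M_Q\lesssim\ell h^{m+1}$. Fix such a block, with center $x_Q$. We apply Lemma~\ref{lem:change} to $h^{-m}(\Pi p-p_h)$, first to compare the original mesh with the two modified ones and then to compare these with each other. It gives $\|e^\pm\|_{h,Q^+}\lesssim M_Q$. It also shows that, outside $Q^+$, $e^+-e^-$ equals a discrete harmonic function $\delta$ with $\|\delta\|_h\lesssim M_Q$.

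Let $z=(x-x_Q)_1\Psi(|x-x_Q|)$, where $\Psi(r)=1$ for $r\le\sqrt h$, $\Psi(r)=0$ for $r\ge1/16$, and $r|\Psi'|+r^2|\Psi''|\lesssim1/|\log h|$. Then $|\nabla z|\lesssim1$, and $g=-\Delta z$ satisfies
\[
\|g\|\lesssim\|\nabla^2z\|\lesssim|\log h|^{-1/2}.
\]
For small $h$, $z$ is linear on $Q^+$. Subtract the identities \eqref{eq:rep} for $e^+$ and $e^-$. The first terms differ by $a(\delta,z-\Pi z)=O(hM_Q)$. We split the difference of the jump functionals into four parts.

\begin{enumerate}
\item The faces within $Ch$ of $\partial Q$ occupy an area $O(\ell h^2)$. They contribute $O(\ell^{1/2}hM_Q)$.
\item In the rest of $Q$, the functions $\zeta^\pm$ contribute $2\tau\ell^2h^{m+2}+O(\ell h^{m+2})$ by Lemma~\ref{lem:tau}. The remainders $e^\pm-\zeta^\pm$ are discrete harmonic there, with seminorm $O(M_Q)$ on $Q$. By Lemma~\ref{lem:jump}, their faces at distance about $R$ from $\partial Q$ contribute $O\big((h/R)M_Q(\ell hR)^{1/2}\big)$. The sum over dyadic $R$ is $O(\ell^{1/2}hM_Q)$.
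\item The faces outside $Q$ at distance at most $\ell h$ contribute $O(\ell^{1/2}hM_Q)$, by the same estimate for $\delta$.
\item The faces at distance about $R\ge\ell h$ contribute $O\big((h/R)(\ell h/R)^{\gamma/2}M_QR\big)$, by \eqref{eq:shell} and Lemma~\ref{lem:decay}(a). The sum over dyadic $R$ is $O(hM_Q)$.
\end{enumerate}
Taking expectations, we find
\[
(g,\E e^+-\E e^-)=-4\tau\ell^2h^{m+2}+O(\ell^{3/2}h^{m+2}).
\]
Fix $\ell$ so large that the first term dominates. Then $\|\E e^+-\E e^-\|\gtrsim h^{m+2}|\log h|^{1/2}$ for $\gtrsim h^{-2}$ blocks, and \eqref{eq:hoeff} gives $\E\|e\|^2\gtrsim h^{2m+2}|\log h|$.
\end{proof}

\section{Conclusion}

For odd degrees, the gain of one order in $L^2$ does not require a structured mesh. It is enough that the mesh be point symmetric in law and generated locally from independent variables. On such meshes NIPG and IIPG are optimal in mean square in three dimensions. In two dimensions they lose at most a factor $|\log h|^{1/2}$, and Example~\ref{ex:strips} shows that this loss occurs. The same example shows that individual realizations can have order $m$ only. The same cancellation gives the order $m+1-\varepsilon$ for the mixed RDA scheme of \cite{Cui} on a box with unit permeability.

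We have not determined whether $h^{-\varepsilon}$ can be replaced by $\mu_h$ for the mixed scheme, nor treated that scheme on general polytopes. Whether the output of a particular deterministic mesh generator behaves like a symmetric pattern is a separate question.

\end{document}
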